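# The Price of Convex Potentials for Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual solvers for the Wasserstein-2 barycenter of $K$ distributions optimize over *congruent* potentials, i.e., potentials whose weighted sum vanishes. The quality bound for the max-min solver of Kolesov et al. (2024) also assumes that the potentials make the inner problems convex. Each requirement is harmless on its own. We ask what it costs to impose both, and determine the worst case exactly. For equal weights, the barycenter objective is at most $4(1-1/K)^2$ times the best value of convex congruent potentials, in every dimension, and this constant is optimal for every $K$. A gap already appears for three distributions in the plane, and it persists for smooth densities. On such inputs the quality bound cannot tend to zero, and best responses to convex congruent potentials stay away from the true transport plans.

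## 1. Introduction

The Wasserstein barycenter (Agueh & Carlier, 2011) averages distributions by minimizing a weighted sum of Optimal Transport (OT) costs. Kolesov et al. (2024) compute it through a max-min game between potentials $f_1,\dots,f_K$ and transport plans. For classical costs, they bound the error of the recovered plans by the duality gaps of the game, provided that the potentials

**a)** are *congruent*: $\sum_k\lambda_kf_k\equiv0$;

**b)** make each inner objective $y\mapsto c(x,y)-f_k(y)$ *strongly convex*.

They note that (b) is hard to enforce in practice. There is an earlier question: **do nearly optimal potentials with both properties exist?** For the quadratic cost one expects so. Congruence does not change the optimal value, and Brenier potentials are convex. However, the optimality conditions make these convex potentials congruent only on the support of the barycenter, whereas (a) is imposed everywhere.

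**Contribution.** We show that the answer is negative and find how much can be lost.

1. We prove that convex congruent potentials always recover the optimal value up to the factor $4(1-\min_k\lambda_k)^2$ (§4.1).
2. We prove that for equal weights this factor is optimal for every $K$ (§4.1). This is our main result.
3. We derive an error floor for the recovered plans (§4.2), and certify the gap in small explicit examples using signed measures (§4.3, §5).

**Notations.** We write $\overline K=\{1,\dots,K\}$ with $K\ge2$, and $f_{1:K}$, or just $f$, for $(f_1,\dots,f_K)$. The weights $\lambda_k>0$ sum to one, and $\lambda_{\min}$ is the smallest. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1_j$ is the basis vector with index $j$. We put $q(y)=\frac12\|y\|^2$ and $c(x,y)=q(x-y)$. The OT cost for $c$ is $\mathbb W_2^2$. The inputs $\mathbb P_{1:K}$ are compactly supported distributions on $\mathbb R^D$.

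## 2. Background

We recall the barycenter problem and its dual (§2.1), then introduce the restricted problem (§2.2).

### 2.1. OT barycenter and congruent potentials

The optimal value of the barycenter problem is
$$\mathcal L^*=\min_{\mathbb Q}\sum_k\lambda_k\mathbb W_2^2(\mathbb P_k,\mathbb Q).$$
It equals the minimum of $\mathbb E\,V(x_{1:K})$ over couplings of $\mathbb P_{1:K}$ (Agueh & Carlier, 2011), where
$$V(x_{1:K})=\min_y\sum_k\lambda_kc(x_k,y)=\frac12\sum_{j<k}\lambda_j\lambda_k\|x_j-x_k\|^2.\tag{1}$$
For continuous potentials on a closed convex set $\mathcal Y$ containing the supports, let
$$f_k^c(x)=\inf_{y\in\mathcal Y}\{c(x,y)-f_k(y)\},\qquad \mathcal L(f)=\sum_k\lambda_k\int f_k^c\,d\mathbb P_k.$$
Congruent potentials satisfy $\mathcal L(f)\le\mathcal L^*$. For compact $\mathcal Y$, the supremum over them equals $\mathcal L^*$ (Kolesov et al., 2024, Theorem 4.1).

### 2.2. Quality bound and convex congruent potentials

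Let $\pi_k^*$ be OT plans from $\mathbb P_k$ to a barycenter. For congruent $f$ and plans $\widehat\pi_k$ with first marginals $\mathbb P_k$, define the duality gaps and the error by
$$\delta_1=\sum_k\lambda_k\int\big(c(x,y)-f_k(y)\big)\,d\widehat\pi_k-\mathcal L(f),\qquad\delta_2=\mathcal L^*-\mathcal L(f),$$
$$\mathrm{Err}=\sum_k\lambda_k\,\mathbb E_{x\sim\mathbb P_k}\mathbb W_2^2\big(\widehat\pi_k(\cdot|x),\pi_k^*(\cdot|x)\big).$$
For our cost, Theorem 4.2(1) of Kolesov et al. (2024) states that
$$\mathrm{Err}\le\tfrac2\beta(\delta_1+\delta_2)\quad\text{if every }q-f_k\text{ is }\beta\text{-strongly convex}.\tag{2}$$

We call $f$ **convex congruent** if it is congruent and every $\varphi_k=q-f_k$ is convex. Equivalently, the $\varphi_k$ are convex and $\sum_k\lambda_k\varphi_k=q$. We study
$$\mathcal L^{\rm cvx}=\sup\{\mathcal L(f):f\text{ is convex congruent}\}\in[0,\mathcal L^*].$$
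Requiring strong convexity with some $\beta>0$ gives the same supremum, since $\mathcal L((1-\beta)f)\ge(1-\beta)\mathcal L(f)$. Unless stated otherwise, $\mathcal Y=\mathbb R^D$.

For convex congruent $f$, both $\varphi_k$ and $q/\lambda_k-\varphi_k$ are convex. Hence $\varphi_k$ is differentiable and
$$\nabla\varphi_k\text{ is }\lambda_k^{-1}\text{-Lipschitz}.\tag{3}$$

## 3. Related works

**Convex potentials for barycenters.** Agueh & Carlier (2011) characterize barycenters through convex potentials with $\sum_k\lambda_k\varphi_k\le q$, with equality almost everywhere for the barycenter. Korotin et al. (2021, §2) state the equality on all of $\mathbb R^D$ for absolutely continuous inputs. Our results show that this global form can fail for every choice of optimal potentials. Their algorithm penalizes only violations of the inequality, so the gap found here does not bias it.

**Multi-marginal convex analysis** is the closest line of work. Bartz et al. (2021) asked whether every multi-conjugate tuple of convex functions yields a decomposition of $q$ into Moreau envelopes. This is classical for $K=2$. Lim (2022) proved it on the real line and under a smoothness assumption on the tuple. He also gave a planar counterexample with $K=3$, whose hexagonal geometry resembles §5.1. These results decide whether a given tuple is congruent. They do not measure the loss when one optimizes over all convex congruent tuples.

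**Two functions and two measures.** Ilmanen's lemma inserts a $C^{1,1}$ function between a semiconvex and a semiconcave one; Bernard (2010) proves it using the regularization of Lasry & Lions (1986). Bołbotowski & Bouchitté (2025) use a duality between Hessian bounds and convex order to compare the Zolotarev and Wasserstein distances of two measures, with a sharp constant. Our upper bound and our certificate draw on these two ideas.

## 4. Main Results

In §4.1 we state the sharp bound. In §4.2 we apply it to recovered plans, and in §4.3 we explain the mechanism behind the gap. The proofs are in Appendix A, with an informal account of the constant in §A.5.

### 4.1. The sharp bound

**Theorem 4.1** (Dimension-free bound). *For all $D$, all weights and all inputs,*
$$\mathcal L^{\rm cvx}\le\mathcal L^*\le4(1-\lambda_{\min})^2\,\mathcal L^{\rm cvx}.$$

**Theorem 4.2** (Sharpness). *Let $K\ge3$, $\lambda_k=1/K$ and $1<\Lambda<4(1-1/K)^2$. There are a dimension $D$ and finitely supported inputs on $\mathbb R^D$ such that*
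$$\mathcal L^*>\Lambda\,\mathcal L^{\rm cvx}.$$
*The inequality persists under sufficiently small $\mathbb W_2$-perturbations of the inputs, so they can be taken to have smooth densities. It also persists if $\mathcal Y$ is a sufficiently large ball.*

For equal weights, the worst ratio $\mathcal L^*/\mathcal L^{\rm cvx}$ is therefore exactly $4(1-1/K)^2$. This is $1$ for two inputs and $16/9$ for three. Over all $K$ and all weights, the supremum is $4$.

**Relation to prior works.** In the proof of Theorem 4.1 we smooth the potentials and subtract their weighted mean. The second step is the parameterization of Li et al. (2020) and Kolesov et al. (2024). The proof of Theorem 4.2 borrows two tools from metric geometry. One is coarse differentiation of paths (Eskin et al., 2012). The other is the use of homology covers to embed graphs of large girth in Hilbert space (Arzhantseva et al., 2012). We prove the versions we need.

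### 4.2. An error floor for recovered plans

Under the hypothesis of (2), $\delta_2\ge\mathcal L^*-\mathcal L^{\rm cvx}$. By Theorem 4.2, this floor can be arbitrarily close to $\frac7{16}\mathcal L^*$ for three inputs and to $\frac34\mathcal L^*$ for many. The plans themselves are also affected.

**Proposition 4.3** (Reverse quality bound). *If $f$ is convex congruent and $\mathcal L(f)>-\infty$, then all plans $\widehat\pi_{1:K}$ satisfy*
$$\mathrm{Err}\ge\lambda_{\min}\Big(\sqrt{\mathcal L^*-\mathcal L^{\rm cvx}}-\sqrt{\delta_1}\Big)_+^2.$$

When the gap is positive, a solver that enforces (a) and (b) and solves its inner problems accurately cannot recover the true plans.

### 4.3. Certifying the gap via signed measures

An equality constraint has a multiplier of either sign. Convex congruent potentials must therefore compete with *signed* candidates for the barycenter.

**Proposition 4.4** (Signed certificate). *Let $\mathbb Q$ be a finitely supported signed measure. Let $\nu_{1:K}$ be finitely supported distributions with $\int\varphi\,d\nu_k\le\int\varphi\,d\mathbb Q$ for all convex $\varphi:\mathbb R^D\to\mathbb R$. Then*
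$$\mathcal L^{\rm cvx}\le\sum_k\lambda_k\Big\{\mathbb W_2^2(\mathbb P_k,\nu_k)+\int q\,d(\mathbb Q-\nu_k)\Big\}.$$

## 5. Illustrations

Both examples have equal weights, and both certificates have a single negative atom.

### 5.1. Three pairs of points in the plane

Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors with sum zero, and let $\mathbb P_k$ be uniform on $\pm u_k$. We claim that
$$\mathcal L^*=\tfrac5{18},\qquad\mathcal L^{\rm cvx}=\tfrac14.$$
On the supports, $V=\frac12(1-\|\bar x\|^2)$, where the mean $\bar x$ has norm $0$ or $\frac23$. The uniform coupling on the six nonconstant sign patterns always gives $\frac23$. Hence $\mathcal L^*=\frac5{18}$.

Choose $w_k\perp u_k$ with $\|w_k\|^2=\frac13$. Let $\nu_k$ be uniform on $\{\pm w_j:j\ne k\}$ and put
$$\mathbb Q=\tfrac14\sum_j(\delta_{w_j}+\delta_{-w_j})-\tfrac12\delta_0.$$
Then $\mathbb Q-\nu_k=\frac14(\delta_{w_k}+\delta_{-w_k}-2\delta_0)$ is nonnegative on convex functions. Since $|\langle u_k,w_j\rangle|=\frac12$ for $j\ne k$, Proposition 4.4 gives $\mathcal L^{\rm cvx}\le\frac16+\frac1{12}$. The choice $\varphi_k(y)=\langle u_k,y\rangle^2$ attains this value.

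### 5.2. Leaving one axis out

Let $D=K$, and let $\mathbb P_k$ be uniform on $\{\pm\mathbf 1_j:j\ne k\}$. No point lies in all the supports. Every tuple therefore has at least $K-1$ unequal pairs, and (1) gives $\mathcal L^*\ge(K-1)/K^2$.

Put $r=1-1/K$, let $\nu_k$ be the dilation of $\mathbb P_k$ by $r$, and take
$$\mathbb Q=\tfrac1{2(K-1)}\Big(\sum_j(\delta_{r\mathbf 1_j}+\delta_{-r\mathbf 1_j})-2\delta_0\Big).$$
Proposition 4.4 gives $\mathcal L^{\rm cvx}\le\frac12(1-r)^2+\frac{r^2}{2(K-1)}=\frac1{2K}$. The ratio is at least $2(1-1/K)$, the square root of the worst case.

## 6. Discussion

**Potential impact.** For quadratic costs, the convexity hypothesis in (2) restricts the *inputs* on which the bound can become small. Better optimization or larger networks cannot remove this restriction. Benchmarks generated from globally congruent convex potentials have no gap by construction, so they cannot reveal it. A solver that enforces convexity should use the one-sided constraint $\sum_k\lambda_kf_k\ge0$, which loses nothing: one can replace $f_k$ by $f_k^{cc}\ge f_k$.

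**Limitations.** **(a)** The dimension in Theorem 4.2 is very large. We do not determine the best constant for fixed $D\ge2$ or for a fixed unequal weight vector. **(b)** The algorithm of Kolesov et al. (2024) does not enforce convexity. Our results limit its guarantee (2) and its convex variants; they do not show that the algorithm fails.

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

Put $a=1-\lambda_{\min}\ge\frac12$ and fix $\varepsilon>0$. On a closed ball containing the supports, choose continuous congruent potentials with value at least $\mathcal L^*-\varepsilon$. Let $g_k$ be their $c$-transforms on that ball, extended by $-\infty$. Testing each transform at $y=\sum_k\lambda_kx_k$ gives
$$\sum_k\lambda_kg_k(x_k)\le V(x_{1:K})\qquad\text{for all }x_{1:K}.\tag{4}$$

For $k=1,\dots,K$ in turn, replace $g_k$ on $\mathbb R^D$ by
$$x_k\mapsto\lambda_k^{-1}\inf_{(x_j)_{j\ne k}}\Big\{V(x_{1:K})-\sum_{j\ne k}\lambda_jg_j(x_j)\Big\}.$$
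This preserves (4) and does not decrease $g_k$. As a function of $x_k$, $V$ is $\lambda_k(1-\lambda_k)q$ plus an affine function. Thus $\psi_k=aq-g_k$ is a supremum of continuous convex functions. It is finite on the ball, so it is proper, convex and lower semicontinuous.

With $^*$ denoting the convex conjugate, define
$$h_k(y)=\inf_x\{2a\,c(x,y)-g_k(x)\}=2a\,q(y)-(aq+\psi_k)^*(2ay).$$
The conjugate of an $a$-strongly convex function is finite and convex, with a $1/a$-Lipschitz gradient. Hence both $2aq-h_k$ and $2aq+h_k$ are convex. By (1) and (4),
$$\sum_k\lambda_kh_k(y)\ge\inf_{x_{1:K}}(2a-1)V(x_{1:K})\ge0.\tag{5}$$

Now set
$$f_k=\frac1{4a^2}\Big(h_k-\sum_j\lambda_jh_j\Big)=\frac1{4a^2}\sum_{j\ne k}\lambda_j(h_k-h_j).$$
These potentials are congruent. Each $4aq-(h_k-h_j)$ is convex and $1-\lambda_k\le a$, so $q-f_k$ is convex. By (5),
$$f_k(y)+\frac{g_k(x)}{4a^2}\le\frac{h_k(y)+g_k(x)}{4a^2}\le\frac{c(x,y)}{2a}\le c(x,y).$$
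Therefore $f_k^c\ge g_k/(4a^2)$ and $\mathcal L(f)\ge(\mathcal L^*-\varepsilon)/(4a^2)$. Let $\varepsilon\to0$. ∎

### A.2. Auxiliary lemmas on lattice walks

Fix $K\ge3$ and put $\Phi(\theta)=|1-\exp(\mathrm i\pi\theta)|^2$, so that $\Phi(\pm1)=4$. We construct a functional on lattice walks which will bound squared distances from below in §A.3.

**Chords.** Let $S=\{x\in\mathbb R_{\ge0}^K:\sum_jx_j=1\}$, and let $\sigma_j$ be the uniform distribution on the facet $S_j=S\cap\{x_j=0\}$. For $\mu\ne0$ with $\sum_j\mu_j=0$, a *$\mu$-chord* is the intersection of $S$ with an oriented line of direction $\mu$.

Let $\mathfrak m_\mu$ be the measure on $\mu$-chords under which the initial point is distributed as $\sum_{\mu_j>0}\mu_j\sigma_j$. Its mass is $\frac12\|\mu\|_1$. It is a multiple of Lebesgue measure on the parallel lines meeting $S$, so the terminal point is distributed as $\sum_{\mu_l<0}|\mu_l|\sigma_l$.

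**Lemma A.1.** *For every $\varepsilon\in(0,1)$ there is a finite family $\mathcal A$ of smooth 1-forms on $\mathbb R^K$ such that, for all $\mu$ as above,*
$$\frac1{|\mathcal A|}\sum_{A\in\mathcal A}\int\Phi\Big(\int_{\rm chord}A\Big)\,d\mathfrak m_\mu\ge(2-\varepsilon)\|\mu\|_1.$$

*Proof.* Take an integer $J\ge8K/\varepsilon$ and the linear functions $\phi_t(x)=\sum_jt^{j-1}x_j$ for $t\in\{1/J,2/J,\dots,1\}$. They satisfy $|\phi_t(x)|\le\|x\|_1$, and at most $K-1$ of them vanish at any $\mu\ne0$. By compactness, there is $0<\alpha\le\varepsilon/(16K^2)$ such that, for every $\mu$, all but at most $K-1$ of them satisfy
$$|\phi_t(\mu)|\ge\alpha\|\mu\|_1.\tag{6}$$

Approximate the indicator of $\{s>0\}$ uniformly on $\{\alpha\le|s|\le2/\alpha\}$ by a polynomial $H(s)=\sum_{r=0}^dc_rs^r$. Choose it so that $\Phi(H(s)-H(s'))\ge4-\varepsilon$ whenever $s,s'$ lie in this set and have opposite signs. For $0\le i\le d$ put
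$$H_i(\xi)=\sum_{r=i}^d(-1)^{r-i}\binom ri\frac{c_r}{r!}\xi^r.$$
The $r$-th finite difference of $\xi^r$ with step $s$ is $r!s^r$. Hence $\sum_iH_i(\xi+is)=H(s)$ for all $\xi,s$.

Let $\tau=\alpha/(d+1)$, and let $\varrho$ be smooth with integral one and support in $(0,\tau)$. The function
$$\Psi(r,\xi)=\sum_{i=0}^d\varrho(r-i\tau)H_i(\xi/\tau)$$
vanishes unless $0<r<\alpha$, and
$$\int\Psi(r,\xi+sr)\,dr=\int\varrho(r)\sum_iH_i\Big(\frac{\xi+sr}\tau+is\Big)dr=H(s).\tag{7}$$
Let $\mathcal A$ consist of the forms $A_t=\sum_j\Psi(x_j,\phi_t(x))\,dx_j$.

Call a chord *good* if each endpoint has $K-1$ coordinates larger than $\alpha$. This condition fails on a subset of $S_j$ of $\sigma_j$-measure $1-(1-(K-1)\alpha)^{K-2}\le K^2\alpha$. Good chords thus carry a fraction at least $1-\varepsilon/8$ of $\mathfrak m_\mu$.

Consider a good chord from $p\in S_j$ to $p'\in S_l$, and a $t$ satisfying (6). The vector $v=p'-p$ has $v_j>\alpha$, $v_l<-\alpha$ and $\|v\|_1\le2$. So the slopes $s=\phi_t(v)/v_j$ and $s'=\phi_t(v)/v_l$ have opposite signs and moduli in $[\alpha,2/\alpha]$. All other coordinates exceed $\alpha$ along the chord. By (7), the integral of $A_t$ along it is $H(s)-H(s')$.

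The average in the statement is therefore at least $\frac12\|\mu\|_1(1-\varepsilon/8)^2(4-\varepsilon)\ge(2-\varepsilon)\|\mu\|_1$. ∎

**Walks and windows.** Fix an integer $N$. A *walk* is a sequence $\gamma(0),\dots,\gamma(T)\in\mathbb Z^K$ with steps $\pm\mathbf 1_j$ and coordinate sums in $\{N-1,N\}$. Write $|\gamma|=T$ and $\Delta\gamma=\gamma(T)-\gamma(0)$.

A *window of size* $R\in\mathbb N$ is a set $W=o+\mathbb Z_{\ge0}^K$, where $o\in\mathbb Z^K$ and $\sum_jo_j=N-R$. A *visit* is a maximal run of consecutive times at which $\gamma$ lies in $W$. It is *complete* if it contains neither $0$ nor $T$. Its *phase* $\theta$ for a form $A$ is the integral of $A$ along the polygonal line $(\gamma-o)/R$ during the visit. With $F_R=\binom{R+K-2}{K-2}$, define
$$\mathcal G_R(\gamma)=\frac1{|\mathcal A|F_R}\sum_{A\in\mathcal A}\ \sum_{W\text{ of size }R}\ \sum_{\text{complete visits}}\Phi(\theta).$$
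This functional is nonnegative, invariant under reversal, and superadditive under concatenation. It is also invariant under translations, so no constant below depends on $N$.

Call $\gamma$ *$\zeta$-straight* if $\|\gamma(t)-\gamma(0)-\frac tT\Delta\gamma\|\le\zeta T$ for all $t$.

**Lemma A.2.** *Take $\varepsilon,\mathcal A$ as in Lemma A.1 and an integer $\ell\ge4/\varepsilon$. There are $\zeta>0$ and $R_0\in\mathbb N$ such that, for $R\ge R_0$, every $\zeta$-straight walk of length $\ell R$ satisfies*
$$\mathcal G_R(\gamma)\ge2\|\Delta\gamma\|_1-3\varepsilon|\gamma|.$$

*Proof.* Otherwise there are counterexamples with $R\to\infty$ and $\zeta\to0$. Let $n^0$ be whichever of $\gamma(0),\gamma(1)$ has sum $N$. Put $\tilde\gamma_R(t)=(\gamma(Rt)-n^0)/R$ on $[0,\ell]$, with linear interpolation. Along a subsequence, $\tilde\gamma_R(t)\to t\mu$ uniformly, where $\sum_j\mu_j=0$ and $\|\mu\|_1\le1$. The derivatives are bounded, so they converge weak-* to $\mu$. By assumption,
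$$\limsup\mathcal G_R(\gamma)/R\le2\ell\|\mu\|_1-3\varepsilon\ell.\tag{8}$$
In particular $\mu\ne0$.

Index windows by the points $x=(n^0-o)/R$ of $R^{-1}\mathbb Z^K\cap\{\sum_jx_j=1\}$. Let $Z_R(x)$ be the sum of $\Phi(\theta)$ over complete visits to this window, averaged over $\mathcal A$. Extend $Z_R$ to the hyperplane by rounding down the first $K-1$ coordinates. Let $dx$ be Lebesgue measure in these coordinates; any other $K-1$ coordinates give the same measure. Since $F_R\sim R^{K-2}/(K-2)!$,
$$\mathcal G_R(\gamma)/R=\big((K-2)!+o(1)\big)\int Z_R\,dx.$$

Consider $x=p-t\mu$, where $p$ is in the relative interior of a facet $S_j$ with $\mu_j>0$, and $0<t<\ell-2/\|\mu\|_1$. This parameterization is injective, and
$$(K-2)!\,dx=\mu_j\,d\sigma_j(p)\,dt.$$
The line $s\mapsto x+s\mu$ traverses its chord during an interval $[t,t']\subset(0,\ell)$. All its coordinates are positive on $(t,t')$, and some coordinate is negative at every time outside $[t,t']$.

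For large $R$, the walk therefore has a complete visit to the corresponding window, with rescaled end times tending to $t$ and $t'$. By uniform and weak-* convergence, its phase tends to the integral of $A$ along the chord. Fatou's lemma and Lemma A.1 give
$$\liminf\mathcal G_R(\gamma)/R\ge\big(\ell-2/\|\mu\|_1\big)_+(2-\varepsilon)\|\mu\|_1\ge2\ell\|\mu\|_1-\varepsilon\ell-4.$$
Since $4\le\varepsilon\ell$, this contradicts (8). ∎

Averaging over many scales removes the straightness assumption.

**Lemma A.3.** *For every $\eta\in(0,1)$ there are a finite family $\mathcal A$, sizes $R_1,\dots,R_I$ and $C\ge0$ such that $\mathcal G=\frac1I\sum_{i=1}^I\mathcal G_{R_i}$ satisfies, for every walk,*
$$\mathcal G(\gamma)+\eta|\gamma|\ge2\|\Delta\gamma\|_1-C.$$

*Proof.* Apply Lemma A.2 with $\varepsilon=\eta/4$. Choose integers $b\ge\max(2,4/\zeta)$ and $I\ge8/(\varepsilon\zeta^2)$, and put $R_i=R_0b^i$.

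Suppose first that $\ell R_I$ divides $T=|\gamma|$. For $0\le i\le I$, split $\gamma$ into *level-$i$ blocks* of length $\ell R_i$. A block $B$ has velocity $v_B=\Delta B/|B|$, of norm at most one. Put
$$E_i=\sum_{B\text{ of level }i}|B|\,\|v_B\|^2\in[0,T].$$
For a block of level $i\ge1$, let $s_B^2$ be the mean of $\|v_{B'}-v_B\|^2$ over its $b$ sub-blocks $B'$. Then $E_{i-1}-E_i=\sum_{B\text{ of level }i}|B|s_B^2$.

By the Cauchy–Schwarz inequality, $B$ deviates from its linear interpolation by at most $|B|(s_B+2/b)$. A block that is not $\zeta$-straight thus has $s_B>\zeta/2$. By telescoping, such blocks have total length at most $4T/\zeta^2$, summed over levels $1,\dots,I$.

Use Lemma A.2 on straight blocks, and $\mathcal G_{R_i}(B)\ge0\ge2\|\Delta B\|_1-2|B|$ on the others. Superadditivity and the triangle inequality give
$$\mathcal G(\gamma)\ge2\|\Delta\gamma\|_1-3\varepsilon T-\frac{8T}{I\zeta^2}\ge2\|\Delta\gamma\|_1-\eta T.$$
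For general $T$, discard fewer than $\ell R_I$ final steps and take $C=2\ell R_I$. ∎

### A.3. Proof of Theorem 4.2

Fix $\eta\in(0,1)$ and the data of Lemma A.3. For $N\ge1$, put
$$m=N^4,\qquad T_0=\lceil4KN/\eta\rceil,\qquad T=KT_0.$$
We construct a finite graph, map it into Euclidean space, and estimate both values.

**Step 1: graphs.** The graph $G_0$ has vertices $n\in\mathbb Z_{\ge0}^K$ with coordinate sum $N-1$ (*lower*) or $N$ (*upper*). Each lower $n$ is joined to $n+\mathbf 1_j$ by $m$ parallel edges of *color* $j$, for every $j\in\overline K$. An edge $e$ is oriented from its lower end $e^-$ to its upper end $e^+$. The graph is connected, with diameter at most $2N$.

In any cover of $G_0$, edges inherit colors and orientations, and a vertex $u$ inherits a label $n(u)$. The labels along a path form a walk, so $\mathcal G$ and $\Delta$ are defined on paths.

Let $G_1$ be a finite connected cover of $G_0$ with girth greater than $T$. It exists because free groups are residually finite.

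For a finite connected oriented graph $G$ with base vertex $u_0$, its *homology cover* $G[M]$ has vertices $(u,\omega)$ with
$$\omega\in(\mathbb Z/M)^{E(G)},\qquad\partial\omega=\mathbf 1_u-\mathbf 1_{u_0},$$
where $\partial\mathbf 1_e=\mathbf 1_{e^+}-\mathbf 1_{e^-}$. Its edges join $(e^-,\omega)$ to $(e^+,\omega+\mathbf 1_e)$. This is a finite connected cover of $G$. Put $G_2=G_1[M]$ with $M=13T^2$. Its girth also exceeds $T$.

**Step 2: edge vectors.** A *channel* is a triple $\kappa=(i,A,W)$, where $1\le i\le I$, $A\in\mathcal A$, and $W$ is a window of size $R_i$ meeting $G_0$. There are finitely many. Give $\kappa$ the weight $w_\kappa=1/(I|\mathcal A|F_{R_i})$.

An edge is *inner* for $\kappa$ if the labels of both ends lie in $W$. It *enters* $\kappa$ if only the upper label does. The lower label cannot lie in $W$ alone. An edge of color $j$ enters exactly when $n(e^+)-o$ is nonnegative with $j$-th coordinate zero. There are $F_{R_i}$ such vectors of sum $R_i$. Hence the channels entered by any edge have total weight one.

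For an inner edge $e$ of $G_1$, integrate $A$ along the segment from $(n(e^-)-o)/R_i$ to $(n(e^+)-o)/R_i$. Let $\theta_\kappa(e)$ be the result, rounded to the nearest multiple of $2/M$. For a vertex $(u,\omega)$ of $G_2$, define
$$\chi_\kappa(u,\omega)=\exp\Big(\mathrm i\pi\sum_{e\text{ inner}}\theta_\kappa(e)\,\omega(e)\Big)\,\mathbf 1_{(\kappa,\ \omega|_{\text{non-inner edges}})}.$$
This is a unit vector in a finite-dimensional complex space with the indicated orthonormal basis. The rounding makes the exponential well defined. To an edge $e$ of $G_2$ assign the unit vector
$$v_e=\sum_{\kappa\text{ entered by }e}\sqrt{w_\kappa}\,\chi_\kappa(e^+).$$

These vectors have two properties. First, *the $m$ edges of one color at a lower vertex $(u,\omega)$ have orthonormal vectors*. Indeed, they enter the same channels, and their upper ends modify $\omega$ on different non-inner edges.

Second, every simple path $p$ in $G_2$ of length at most $T$ satisfies
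$$\Big\|\sum_{e\in p}\pm v_e\Big\|^2\ge\mathcal G(p)-\tfrac12,\tag{9}$$
where the signs record the direction of traversal.

To prove (9), note that $p$ projects to a simple path in $G_1$, by the girth condition. Fix a channel. The basis vector in $\chi_\kappa$ stays the same during a visit. It differs between visits, because between them the path traverses some non-inner edge of $G_1$ exactly once. Different visits and channels therefore contribute orthogonally.

A complete visit begins after an upward entering edge and ends before a downward one. It contributes
$$\sqrt{w_\kappa}\,\big(\chi_\kappa(\text{first vertex})-\chi_\kappa(\text{last vertex})\big).$$
The squared norm is $w_\kappa\Phi(\tilde\theta)$, where $\tilde\theta$ differs from the phase by at most $T/M$. The function $\Phi$ is $2\pi$-Lipschitz, and complete visits have total weight at most $T$. The total rounding error is at most $2\pi T^2/M<\frac12$, which proves (9).

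Regard the $v_e$ as vectors in some $\mathbb R^d$. Perturb them to rational vectors with a common denominator $r$. A small enough perturbation keeps the following finitely many strict inequalities:

- $\|v_e\|^2<1+\eta$ for every edge;
- the mean of the $m$ vectors of one color at a lower vertex has squared norm less than $2/m$;
- the left side of (9) exceeds $\mathcal G(p)-1$.

**Step 3: a finite configuration.** Let $G_3=G_2[M']$ with $M'$ large. Put $\rho=M'/(2\pi r)$ and define $\iota:\mathbb R^d\to\mathbb C^d$ by $\iota(x)=(\rho\exp(\mathrm ix_j/\rho))_{j\le d}$. Map the vertices of $G_3$ into a Euclidean space by
$$z(u,\omega)=\iota\Big(\sum_{e\in E(G_2)}\omega(e)v_e\Big)\ \oplus\ \sqrt{\eta/2}\sum_{e\in E(G_2)}\mathbf 1_{(e,\omega(e))}.$$
The first summand is well defined because $\iota$ has period $M'/r$ in each coordinate.

The increment $\iota(x+v)-\iota(x)$ is the image of $\iota(v)-\iota(0)$ under a unitary map depending only on $x$. Also $\iota(v)-\iota(0)\to\mathrm iv$ as $M'\to\infty$. The second summand contributes exactly $\eta\,|\mathrm{supp}(\omega'-\omega)|$ to a squared distance, and its increments along distinct edges of $G_2$ are orthogonal. For large $M'$ we thus have:

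- **(P1)** Every edge has $\|z(e^+)-z(e^-)\|^2\le1+2\eta$.
- **(P2)** The mean of $z(e^+)-z(e^-)$ over the $m$ edges of one color at a lower vertex has norm at most $2/\sqrt m=2/N^2$.
- **(P3)** $\|z(u,\omega)-z(u',\omega')\|^2\ge\eta\,|\mathrm{supp}(\omega'-\omega)|$.
- **(P4)** If $\omega'-\omega$ is the unit flow along a simple path $p$ in $G_2$ with $|p|\le T$, then $\|z(u,\omega)-z(u',\omega')\|^2\ge\mathcal G(p)+\eta|p|-1$.

Let $U^+$ and $U^-$ be the upper and lower vertices of $G_3$. Let $U_k\subset U^+$ consist of those whose label has $n_k=0$. **Define $\mathbb P_k$ as the image under $z$ of the uniform distribution on $U_k$.** All fibers over $G_0$ have the same size, so
$$\frac{|U^-|}{|U_k|}=\binom{N+K-2}{K-1}\Big/\binom{N+K-2}{K-2}=\frac N{K-1}.\tag{10}$$

**Step 4: lower bound on $\mathcal L^*$.** Take any $(u_k,\omega_k)\in U_k$ for $k\in\overline K$. Put $x_k=z(u_k,\omega_k)$ and $\Sigma=\sum_{j<k}\|x_j-x_k\|^2$. If some $\omega_k-\omega_1$ has support of size at least $T_0$, then (P3) gives $\Sigma\ge4KN$.

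Otherwise the union of these supports has fewer than $T$ edges, so it is a forest in $G_2$. The boundary of a flow sums to zero on each component, and a flow on a forest is determined by its boundary. Hence $\omega_k-\omega_j$ is the unit flow along the path from $u_j$ to $u_k$ in this forest. These paths form a tree whose leaves are among $u_{1:K}$.

Cut the tree at the $u_k$ and at its branch vertices into at most $2K$ segments, oriented away from $u_1$. For a segment $s$, let $J_s$ be the set of $k$ whose path from $u_1$ contains $s$. Then $s$ lies on $|J_s|(K-|J_s|)\ge K-1$ of the pairwise paths. By (P4), superadditivity and Lemma A.3,
$$\Sigma\ge(K-1)\sum_s\big(\mathcal G(s)+\eta|s|\big)-K^2\ge(K-1)\Big(2\sum_s\|\Delta s\|_1-2KC\Big)-K^2.$$
The coordinates of $\Delta s$ sum to $0$ or $\pm1$, and $n_k(u_k)=0$. Therefore
$$N=\sum_k\big(n_k(u_1)-n_k(u_k)\big)=-\sum_s\sum_{k\in J_s}(\Delta s)_k\le\frac12\sum_s\big(\|\Delta s\|_1+1\big),$$
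so $\sum_s\|\Delta s\|_1\ge2N-2K$.

In both cases, $\Sigma\ge4(K-1)N$ minus a constant depending only on $K$ and $\eta$. Since $V=\Sigma/(2K^2)$,
$$\mathcal L^*\ge\frac{2(K-1)}{K^2}N-C',\tag{11}$$
with $C'$ independent of $N$.

**Step 5: upper bound on $\mathcal L^{\rm cvx}$.** Let $f$ be convex congruent. Both $q-f_k$ and $(K-1)q+f_k$ are convex. Thus $\nabla f_k$ is $K$-Lipschitz and
$$-(K-1)q(h)\le f_k(y+h)-f_k(y)-\langle\nabla f_k(y),h\rangle\le q(h).\tag{12}$$
Testing the $c$-transform at $x+\nabla f_k(x)/K$ gives
$$f_k^c(x)\le-f_k(x)-\frac{\|\nabla f_k(x)\|^2}{2K}.\tag{13}$$

Below, functions are evaluated at vertices through $z$. Each vertex of $U^-$ and of $U^+\setminus U_k$ meets exactly $m$ edges of color $k$, and vertices of $U_k$ meet none. Hence
$$\sum_{U_k}f_k=\sum_{U^+}f_k-\sum_{U^-}f_k-\frac1m\sum_{e\text{ of color }k}\big(f_k(e^+)-f_k(e^-)\big).\tag{14}$$
When we sum over $k$, the first two terms on the right vanish by congruence.

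Let $\Gamma_k$ and $\Gamma_k^-$ be the means of $\|\nabla f_k\|$ over $U_k$ and $U^-$. By (10), (12), (14), (P1) and (P2),
$$-\frac1K\sum_k\int f_k\,d\mathbb P_k\le\frac N{K-1}\Big(\frac{1+2\eta}2+\frac2{KN^2}\sum_k\Gamma_k^-\Big).$$
Lifting a path of length at most $2N$ in $G_0$ matches any two fibers bijectively. By (P1), matched points are at distance at most $4N$. Averaging over pairs of fibers gives $\Gamma_k^-\le\Gamma_k+4KN$. Together with (13), Jensen's inequality and $K\ge3$, this yields
$$\mathcal L(f)\le\frac{(1+2\eta)N}{2(K-1)}+12+\frac1K\sum_k\Big(\Gamma_k-\frac{\Gamma_k^2}{2K}\Big)\le\frac{(1+2\eta)N}{2(K-1)}+12+\frac K2.\tag{15}$$

As $N\to\infty$, the ratio of the right sides of (11) and (15) tends to $4(1-1/K)^2/(1+2\eta)$. Choosing $\eta$ small and then $N$ large gives $\mathcal L^*>\Lambda\mathcal L^{\rm cvx}$.

**Step 6: perturbations and large balls.** For $0<t<1$,
$$c(x',y)\ge t\,c(x,y)-\tfrac t{1-t}c(x,x').$$
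If $f$ is convex congruent, so is $tf$. It follows that
$$\mathcal L^{\rm cvx}(\mathbb P'_{1:K})\ge t\,\mathcal L^{\rm cvx}(\mathbb P_{1:K})-\frac t{1-t}\sum_k\lambda_k\mathbb W_2^2(\mathbb P_k,\mathbb P_k').$$
The same holds with the inputs exchanged, so $\mathcal L^{\rm cvx}$ is $\mathbb W_2$-continuous. So is $\mathcal L^*$, by the triangle inequality. The strict inequality therefore survives small perturbations, including mollification.

Finally, let $\mathcal L^{\rm cvx}_R$ be the value when $\mathcal Y$ is the centered ball of radius $R$. We show $\limsup_{R\to\infty}\mathcal L_R^{\rm cvx}\le\mathcal L^{\rm cvx}$. Choose convex congruent $f^R$ on the ball with value at least $\max(0,\mathcal L_R^{\rm cvx}-1/R)$. Subtract constants so that $f_k^R(0)=0$; this changes neither congruence nor the value.

By (3), the gradients are uniformly Lipschitz inside the balls. Testing at a unit vector in the direction of $\nabla f_k^R(0)$ gives $(f_k^R)^c\le C''-\|\nabla f_k^R(0)\|$ on the supports, with $C''$ independent of $R$. The values are nonnegative, so the $\nabla f_k^R(0)$ are bounded.

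Every sequence $R\to\infty$ thus has a subsequence along which $f^R$ converges locally uniformly to a convex congruent $f$ on $\mathbb R^D$. Then $\limsup(f_k^R)^c\le f_k^c$ pointwise, and the reverse Fatou lemma finishes the proof. ∎

### A.4. Proofs of Propositions 4.3 and 4.4

*Proof of Proposition 4.3.* For $\mathbb P_k$-almost every $x$, the function
$$r_k(x,y)=c(x,y)-f_k(y)-f_k^c(x)$$
is finite and nonnegative. By definition $\delta_1=\sum_k\lambda_k\int r_k\,d\widehat\pi_k$. By congruence $\delta_2=\sum_k\lambda_k\int r_k\,d\pi_k^*$.

By (3), $\nabla_yr_k$ is $\lambda_k^{-1}$-Lipschitz. Nonnegativity then implies $\|\nabla_yr_k\|^2\le2r_k/\lambda_k$, and consequently
$$\sqrt{\lambda_kr_k(x,y')}\le\sqrt{\lambda_kr_k(x,y)}+\sqrt{c(y,y')}.$$
Couple $y\sim\widehat\pi_k(\cdot|x)$ and $y'\sim\pi_k^*(\cdot|x)$ optimally. Minkowski's inequality gives $\sqrt{\delta_2}\le\sqrt{\delta_1}+\sqrt{\mathrm{Err}/\lambda_{\min}}$. It remains to use $\delta_2\ge\mathcal L^*-\mathcal L^{\rm cvx}$. ∎

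*Proof of Proposition 4.4.* Let $f$ be convex congruent. Weak duality and the convexity of $q-f_k$ give
$$\int f_k^c\,d\mathbb P_k\le\mathbb W_2^2(\mathbb P_k,\nu_k)-\int f_k\,d\nu_k\le\mathbb W_2^2(\mathbb P_k,\nu_k)+\int q\,d(\mathbb Q-\nu_k)-\int f_k\,d\mathbb Q.$$
In the weighted sum over $k$, the last terms cancel. ∎

### A.5. Intuition behind the constant

This subsection is informal and is not used in the proofs.

Identity (14) is an approximate signed certificate. Its measure $\mathbb Q$ is positive on upper vertices and negative on lower ones. It arises from $\mathbb P_k$ by spreading mass $N/(K-1)$ along the nearly centered unit edges of color $k$. Convex congruent potentials charge only $N/(2(K-1))$ for this operation.

A true coupling must connect all $K$ facets of the discrete simplex, which takes a tree with about $2N$ edges. Each edge separates at least $K-1$ pairs. With mutually orthogonal edges, the cost would be $(K-1)N/K^2$ and the ratio $2(1-1/K)^2$.

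The remaining factor of two comes from correlations. Centering prevents an upward edge from being aligned with the earlier part of a path, but a later downward edge may repeat its direction. Two aligned unit steps have squared length $4$ instead of $2$. The phases in Lemma A.1 produce this alignment for almost every crossing of a window, in all directions at once. Theorem 4.1 shows that no further gain is possible.
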